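\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28truemm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\title{Matching with regional constraints:\\ A direct proof of the equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a market of doctors and hospitals with strict preferences, responsive hospitals, and caps on disjoint regions. \citet{aoi} showed that the flexible deferred acceptance (FDA) algorithm gives the same matching as the deferred acceptance (DA) algorithm in which each hospital's capacity is its number of doctors in the FDA outcome. We prove this theorem in two short steps from the definitions of the algorithms. A hospital that rejects an acceptable doctor in the FDA algorithm never grows afterwards, and this forces the two algorithms to make the same rejections. The proof relies on no earlier result and does not use the notion of stability.
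\end{abstract}

\noindent{\small\textbf{\textit{JEL---}} C78, D47.}

\section{Introduction}

Residency programs such as Japan's limit the number of doctors placed in each region. One way to respect such a limit is to divide it among the hospitals in advance and then run the deferred acceptance (DA) algorithm of \citet{gs}. This may reserve a seat for a hospital where nobody wants it. The flexible deferred acceptance (FDA) algorithm of \citet{kk15} avoids the waste by dividing the cap anew as applications arrive.

\citet{aoi}, answering a question posed by Michihiro Kandori, proved that only the final division matters: the DA algorithm, run from the start with that division, reproduces the FDA matching. Aoi's proof, the only earlier one we know of, translates both algorithms into the matching with contracts model of \citet{hm}. It takes from \citet{kk18} that the FDA algorithm is a cumulative offer process for a choice function satisfying substitutability and the law of aggregate demand. It then represents the choice functions by utility functions, shows with the help of the rural hospital theorem that each outcome is stable in the other's market, and applies doctor-optimality in both markets.

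This paper gives a proof that needs none of these tools. It rests on one observation: \textit{once a hospital rejects an acceptable doctor in the FDA algorithm, it never keeps more doctors than it does at that moment.} So at every such rejection, the hospital already holds enough better doctors to fill its final share of the cap. The FDA algorithm is therefore the DA algorithm for the final shares with some rejections postponed, and postponing rejections does not affect the outcome. The two steps of our proof establish the observation and this last claim.

Both steps have antecedents. The second adapts the earliest-rejection argument by which \citet{gs} proved optimality, and it is a variant of the familiar fact that the DA outcome does not depend on the order of applications (\citealp{mw}; \citealp{df}). The observation in the first step is a relative of the substitutability established by \citet{kk15,kk18}. To verify it directly, we write the turn-taking of the FDA algorithm as a fixed ranking of seats, a device similar to the valuation of hospital positions in \citet{kty}. Related work on adjustable capacities includes \citet{ft}, who lower quotas in the course of the DA algorithm in order to meet floor constraints, and \citet{kumano}, who treat the distribution of quotas as a design variable.

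Section 2 contains the model, the algorithms, the results and their proofs. Section 3 carries the argument over to other substitutable and consistent rules for distributing seats.

\section{Matching with regional constraints}

\subsection{Model}

Let $D$ and $H$ be finite sets of \textbf{doctors} and \textbf{hospitals}, and let $\phi$ stand for being unmatched. Doctor $d$ ranks $H\cup\{\phi\}$ by a strict order $\succ_d$, and hospital $h$ ranks $D\cup\{\phi\}$ by a strict order $\succ_h$. A partner ranked above $\phi$ is \textbf{acceptable}. Hospital $h$ has a physical \textbf{capacity} $q_h$, and its preference over sets of doctors is responsive to $\succ_h$ with that capacity \citep{roth}. The hospitals are partitioned into sets $H_r$, one for each \textbf{region} $r$, and region $r$ has a \textbf{regional cap} $q_r\in\mathbb{Z}_+$.

A \textbf{matching} $\mu$ gives each doctor $d$ an element $\mu_d$ of $H\cup\{\phi\}$, and we write $\mu_h=\{d:\mu_d=h\}$. An \textbf{allocation} of the regional caps is a vector $c\in\mathbb{Z}_+^H$ with $c_h\le q_h$ for all $h$ and $\sum_{h\in H_r}c_h\le q_r$ for all $r$. Zero entries are allowed. A matching $\mu$ is \textbf{feasible} if $(|\mu_h|)_{h\in H}$ is an allocation.

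The following notions appear only in the consequences of the main theorem. A feasible matching is \textbf{(constrained) efficient} if no feasible matching Pareto dominates it for the agents in $D\cup H$. A pair $(d,h)$ \textbf{blocks} $\mu$ if $h\succ_d\mu_d$ and either $h$ prefers $d$ to a member of $\mu_h$, or $d\succ_h\phi$ and $|\mu_h|<q_h$. A feasible matching in which all partners are acceptable is \textbf{weakly stable} if, whenever $(d,h)$ blocks it, the region of $h$ is at its cap and $h$ prefers every member of $\mu_h$ to $d$.

\subsection{The DA algorithm}

The two algorithms share a format, which we call a \textbf{run}. Initially no doctor is kept anywhere. At each step, one or more doctors who are not being kept apply, each to her favorite acceptable hospital among those that have not rejected her. The \textbf{pool} of a hospital consists of its new applicants and the doctors it kept at the previous step. Each hospital keeps some of the acceptable doctors in its pool and rejects the rest of the pool. The run stops when nobody can apply, which must happen because no doctor applies twice to the same hospital. Its outcome matches each hospital with the doctors it then keeps.

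Since doctors move down their lists one rejection at a time, every run has the following property.
\begin{itemize}
\item[(R)] Each doctor ends at her favorite acceptable hospital among those that never reject her, and ends unmatched if there is none.
\end{itemize}
To specify an algorithm, it remains to say who is kept. Everything below holds however the applicants at each step are selected.

\begin{algorithm}
In the \textbf{DA algorithm} with capacities $c\in\mathbb{Z}_+^H$, each hospital $h$ keeps at each step the best $c_h$ acceptable doctors in its pool, or all of them if there are fewer.
\end{algorithm}

\subsection{The FDA algorithm}

\begin{algorithm}
The \textbf{FDA algorithm} \citep{kk15} takes as given an allocation $\bar q$ of \textbf{target capacities} and an order of the hospitals in each region. At each step, each region $r$ proceeds in two phases.
\begin{itemize}
\item[(i)] Each $h\in H_r$ keeps the best $\bar q_h$ acceptable doctors in its pool, or all of them if there are fewer.
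\item[(ii)] The hospitals of $H_r$ take turns in the given order, round after round. On its turn, $h$ keeps the best remaining acceptable doctor in its pool; it passes if there is none or if it already keeps $q_h$ doctors. The phase ends as soon as the region keeps $q_r$ doctors or no hospital can add one.
\end{itemize}
\end{algorithm}

A region without new applicants keeps the same doctors as before, so it makes no difference whether such regions are processed.

The two phases can be summarized in one sentence. Give hospital $h$ the \textbf{seats} $(h,1),\dots,(h,q_h)$. Line up the seats $(h,k)$ of each region in increasing order of $k-\bar q_h$, breaking ties by the order of the hospitals. This line is the same at every step. At a given step, call the seat $(h,k)$ \textbf{claimed} if the pool of $h$ has at least $k$ acceptable doctors, and \textbf{filled} if $h$ keeps at least $k$ doctors. Phase (i) fills the claimed seats with $k-\bar q_h\le 0$, of which there are at most $q_r$. Round $j$ of phase (ii) fills the claimed seats with $k-\bar q_h=j$, in the order of the hospitals, until the cap is reached. Thus:
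\begin{itemize}
\item[(S)] At each step, region $r$ fills the first $q_r$ claimed seats in its line, or all claimed seats if there are fewer, and no others.
\end{itemize}

\begin{example}[A postponed rejection]
A single region with cap $2$ contains $h_1$ and $h_2$, in this order, each with capacity $2$ and target capacity $1$. The line is $(h_1,1),(h_2,1),(h_1,2),(h_2,2)$. Both hospitals rank $d_1,d_2,d_3,\phi$. Doctors $d_1$ and $d_2$ accept only $h_1$, and $d_3$ accepts only $h_2$. Let them apply one at a time in this order.

After two steps of the FDA algorithm, $h_1$ keeps both $d_1$ and $d_2$. At the third step the seat $(h_2,1)$ becomes claimed, so $(h_1,2)$ is no longer filled and $h_1$ rejects $d_2$. Each hospital ends with one doctor. The DA algorithm with capacities $(1,1)$ makes the same rejection one step earlier.
\end{example}

\subsection{The equivalence and efficient allocations}

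The results of this subsection are due to \citet{aoi}, whose numbering we keep. The first two say that, once preferences are given, the regional caps can be allocated so that the DA algorithm is efficient.

\begin{theorem}\label{T:improve}
For every preference profile and every allocation $\bar q$, there is an allocation whose DA outcome is (constrained) efficient, weakly stable, and weakly preferred by every doctor to the DA outcome under $\bar q$.
\end{theorem}

\begin{corollary}\label{C:exist}
For every preference profile, some allocation has a DA outcome that is (constrained) efficient and weakly stable.
\end{corollary}

Both follow from the main theorem, which identifies such an allocation.

\begin{theorem}\label{T:main}
Fix any preference profile, target capacities and orders of hospitals. If $\mu^F$ is the outcome of the FDA algorithm and $\tilde q_h=|\mu^F_h|$ for all $h\in H$, then the DA algorithm with capacities $\tilde q$ also has outcome $\mu^F$.
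\end{theorem}

\subsection{Proofs}

We prove Theorem \ref{T:main} first. The two algorithms are compared through the following property.

\begin{definition}[Patience]
A run is \textbf{patient} for $c\in\mathbb{Z}_+^H$ if, whenever a hospital $h$ rejects an acceptable doctor, it keeps at that step at least $c_h$ doctors whom it prefers to her.
\end{definition}

By definition, the DA algorithm with capacities $c$ is patient for $c$.

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{T:main}}]
\mbox{}

\textbf{Step 1.} \textit{The FDA run is patient for $\tilde q$.}

Suppose that $h\in H_r$ rejects an acceptable doctor at a step where it keeps $k$ doctors. It prefers all $k$ to her, so we only need $\tilde q_h\le k$. This is clear if $k=q_h$. Otherwise the seat $(h,k+1)$ is claimed but not filled, so by (S), $q_r$ seats ahead of it are filled. These seats are claimed at the next step, because kept doctors stay in the pool. By (S), that step again fills $q_r$ seats ahead of $(h,k+1)$, and by induction so does every later step. Hence $(h,k+1)$ is not filled at the end, that is, $\tilde q_h\le k$.

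\medskip
\textbf{Step 2.} \textit{Let $P$ and $Q$ be runs that are patient for the same vector $c$, and suppose that each hospital $h$ ends $Q$ with at most $c_h$ doctors. Then every rejection made in $P$ is also made in $Q$.}

If not, take an earliest rejection in $P$ that is never made in $Q$, say of $d$ by $h$. Every doctor in the pool of $h$ at that step has been rejected by all the hospitals she prefers to $h$ at earlier steps of $P$. These rejections are also made in $Q$, so by (R) she applies to $h$ in $Q$.

In particular, $d$ applies to $h$ in $Q$ and stays there, so she is acceptable to $h$. As $P$ is patient, the pool just considered contains $c_h$ doctors whom $h$ prefers to $d$. So the best $c_h$ of all the doctors who ever apply to $h$ in $Q$ rank above $d$, and are acceptable. As $Q$ is patient, $h$ rejects none of them in $Q$. Together with $d$, they leave $h$ with at least $c_h+1$ doctors at the end of $Q$, a contradiction.

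\medskip
The FDA run and the DA run with capacities $\tilde q$ are both patient for $\tilde q$, and both end with at most $\tilde q_h$ doctors at each $h$. By Step 2, applied in both directions, they make the same rejections. By (R), they have the same outcome.
\end{proof}

For the two remaining results we use, as \citet{aoi} does, the published fact that the FDA outcome is weakly stable and (constrained) efficient for all preferences, target capacities and orders (\citealp{kk15}; see also \citealp{kk17}). The welfare comparison in Theorem \ref{T:improve} also goes back to \citet{kk15}, but here it comes directly from Step 2.

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{T:improve}}]
Run the FDA algorithm with target capacities $\bar q$ and any orders. Its outcome $\mu^F$ is feasible, so $\tilde q$ is an allocation. By Theorem \ref{T:main}, the DA outcome under $\tilde q$ is $\mu^F$, which is efficient and weakly stable. Phase (i) makes the FDA run patient for $\bar q$. By Step 2 with $c=\bar q$, each of its rejections is also made by the DA algorithm with capacities $\bar q$. By (R), every doctor weakly prefers $\mu^F$ to the outcome of the latter.
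\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{C:exist}}]
Apply Theorem \ref{T:improve} to any allocation, for instance $\bar q=0$.
\end{proof}

\section{Discussion}

Regions enter the proof of Theorem \ref{T:main} only in Step 1. Step 2 shows that \textit{any} run that is patient for its own final distribution of doctors has the same outcome as the DA algorithm with that distribution as capacities.

\citet{aoi} remarks that the equivalence extends to hierarchical caps, and more generally to mechanisms that choose a distribution before choosing doctors, under substitutability and the law of aggregate demand. Our argument gives such an extension when the distribution depends only on the numbers of acceptable applicants.

Let $W$ be the set of vectors $w\in\mathbb{Z}_+^H$ in which each $w_h$ is at most the number of doctors acceptable to $h$. A \textbf{distribution rule} is a map $\kappa:W\to W$ with $\kappa(w)\le w$. A run \textbf{follows} $\kappa$ if at each step every hospital $h$ keeps the best $\kappa_h(w)$ doctors in its pool, where $w$ counts the acceptable doctors in the pools. We use two conditions of the kind studied by \citet{kk18}, writing $\wedge$ for the coordinatewise minimum. The rule is \textbf{substitutable} if $w\le w'$ implies $\kappa(w')\wedge w\le\kappa(w)$. It is \textbf{consistent} if $\kappa(w')\le w\le w'$ implies $\kappa(w)=\kappa(w')$.

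\begin{proposition}\label{P:general}
If a run follows a substitutable and consistent distribution rule and has outcome $\mu$, then the DA algorithm with capacities $(|\mu_h|)_{h\in H}$ also has outcome $\mu$.
\end{proposition}

\begin{proof}[\textbf{\upshape Proof}]
For each hospital, let $a^t$ count the acceptable doctors who have applied up to and including step $t$, let $w^t$ count those in the pool at step $t$, and let $x^t=\kappa(w^t)$ count those kept. Put $a^0=x^0=0$. We claim that $x^t=\kappa(a^t)$. This holds for $t=0$. If it holds for $t-1$, substitutability gives
\[
\kappa(a^t)\le\bigl(\kappa(a^t)\wedge a^{t-1}\bigr)+(a^t-a^{t-1})\le x^{t-1}+(a^t-a^{t-1})=w^t\le a^t,
\]
and consistency gives $x^t=\kappa(w^t)=\kappa(a^t)$.

Let $T$ be the last step, and suppose that $h$ rejects an acceptable doctor at step $t$, so that $x^t_h<a^t_h$. Substitutability applied to $a^t\le a^T$ gives $\min\{x^T_h,a^t_h\}\le x^t_h$, and hence $x^T_h\le x^t_h$. The run is thus patient for $x^T=(|\mu_h|)_{h\in H}$, and Step 2 and (R) finish the proof as before.
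\end{proof}

For distribution rules, Aoi's two assumptions imply ours. Substitutability of the hospital side's choice function, applied to the sets formed by each hospital's best $w_h$ and best $w'_h$ doctors, gives substitutability of $\kappa$. If $\kappa(w')\le w\le w'$, it follows that $\kappa(w')\le\kappa(w)$, while the law of aggregate demand gives $\sum_h\kappa_h(w)\le\sum_h\kappa_h(w')$. The two vectors are therefore equal, which is consistency. The generalized FDA algorithm of \citet{kk18} for hierarchical caps determines each hospital's share from the numbers of acceptable applicants, so Proposition \ref{P:general} covers it under the same two assumptions.

\end{document}
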